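\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wcS}{\widetilde{\mathcal{S}}}
\newcommand{\wcP}{\widetilde{\mathcal{P}}}
\DeclareMathOperator{\argmin}{argmin}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short convergence proof for a regularization of\\
ill-posed bilevel problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Bergounioux and Haddou
on the convergence of regularized solutions to a pessimistic solution of a
bilevel problem. The proof uses no error bound and no projection. We show by
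an example that the slope in their hypothesis must be taken relative to the
follower's feasible set. Finally, the same proof shows that the regularization
is exact below an explicit value of the parameter.
\end{abstract}

\section{Introduction}

In a bilevel problem a leader makes a decision $y$, and a follower answers
with a solution $x$ of an optimization problem that depends on $y$. When
several answers are optimal, the leader's payoff is not determined by $y$. An
optimistic leader counts on the best answer, and a pessimistic leader prepares
for the worst. The optimistic problem is
\[
(\cP)\quad\left\{\begin{array}{l}
\max f(y,x)\\ y\in K,\ x\in\cS(y),
\end{array}\right.
\qquad\text{where}\quad \cS(y)=\argmin\{h(y,z)\mid z\in C\}.
\]
We keep the standing assumptions of Bergounioux and Haddou \cite{BH}. The sets
$K\subset\R^n$ and $C\subset\R^m$ are nonempty, compact and convex. The
functions $f$ and $h$ are of class $\mathcal C^1$, and for each $y\in K$ they
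are convex in the second variable, with $f\ge0$.

To reach a pessimistic solution, Bergounioux and Haddou add $\eps f^2$ to the
follower's cost. Perturbing this cost by the leader's payoff is an idea that
goes back to Molodtsov \cite{Mol}; see also Loridan and Morgan \cite{LM}. The
main result of \cite{BH}, Theorem~3.1, says that the regularized solutions
accumulate at pessimistic solutions as $\eps\to0$, provided the slope of $h$
is bounded below on certain level sets. Its proof projects the follower's
answers at the limit onto moving sublevel sets. To control these projections
it relies on a theorem of Az\'e and Corvellec (see \cite{AC1,AC2}), which turns
the slope bound into a Hoffman-type error bound. We know of no other proof.
Recent results on related schemes take a stability property as a hypothesis:
semicontinuity of the pessimistic value in \cite[Theorem~2]{CZZZ}, and its
continuity or a uniform error bound in \cite[Propositions~2.3 and~3.2]{YJY}.

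Our proof does without the error bound. We compare the parameter $\eps$ with a
second parameter $\lambda$ that stays \emph{fixed}, and we minimize
$h+\lambda f^2$ on the sublevel set. The slope condition makes the level
constraint inactive, so the minimizer is feasible for the problem with
parameter $\lambda$. The feasible set of that problem is closed, and the
theorem follows from one chain of inequalities. The only tools are compactness
and the fact that a local minimum of a convex function is global.

Two of the ideas involved are classical. That a function has small slope at a
minimizer of a small Lipschitz perturbation is a basic device in the theory of
error bounds \cite{AC2}. That a fixed small perturbation can be exact is known
for a single linear or convex program \cite{MM,FM,FT}, in particular under weak
sharp minima; a recent account is \cite[Appendix~E]{SSJ}. Our contribution is
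to apply these ideas directly at the levels given by the hypothesis of
\cite{BH}, which lie above the minimum and concern only the regularized
solutions.

One point of that hypothesis has to be made precise. We take the slope in the
metric space $C$, as the proof in \cite{BH} requires. If it is taken in $\R^m$,
as \cite[Remark~3.1]{BH} suggests, the statement is false
(Example~\ref{ex}).

Section~2 recalls the penalized problem. Section~3 proves the convergence
theorem and then discusses its hypothesis. In Section~4 we deduce that the
error in the objective value is zero for small parameters.

\section{The penalized problem}

For $\eps\ge0$ and $y\in K$, put
\[
h_\eps=h+\eps f^2,\qquad \cS_\eps(y)=\argmin\{h_\eps(y,z)\mid z\in C\}.
\]
These sets are nonempty and compact, and $\cS_0=\cS$. Since $f(y,\cdot)$ is
convex and nonnegative, $h_\eps(y,\cdot)$ is convex. For $\eps>0$ the penalized
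problem is
\[
(\cP_\eps)\quad\left\{\begin{array}{l}
\max f(y,x)\\ y\in K,\ x\in\cS_\eps(y).
\end{array}\right.
\]
We write
\[
v(y)=\min\{f(y,z)\mid z\in\cS(y)\}
\]
for the payoff that the decision $y$ guarantees to the leader. By the mean
value theorem we can fix $L>0$ such that
\begin{equation}\label{lip}
|f^2(y,x)-f^2(y,z)|\le L\,\|x-z\|\qquad(y\in K,\ x,z\in C).
\end{equation}

\begin{lemma}\label{basic}
\textup{(a)} The set $\{(\eps,y,x)\mid \eps\ge0,\ y\in K,\ x\in\cS_\eps(y)\}$
is closed.

\textup{(b)} If $\eps>0$ and $x\in\cS_\eps(y)$, then $f(y,x)\le v(y)$.
\end{lemma}

\begin{proof}
(a) This subset of $[0,\infty)\times K\times C$ is defined by the inequalities
$h_\eps(y,x)\le h_\eps(y,z)$, $z\in C$, whose two sides are continuous.

(b) For $\eps>0$ the same inequalities read
\begin{equation}\label{comp}
f^2(y,x)\le f^2(y,z)+\frac{h(y,z)-h(y,x)}{\eps}\qquad(z\in C),
\end{equation}
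and the fraction is nonpositive when $z\in\cS(y)$.
\end{proof}

By (a), the feasible set of $(\cP_\eps)$ is compact, so $(\cP_\eps)$ has a
solution.

\begin{rem}
Our solutions are pairs $(y_\eps,x_\eps)$, whereas \cite{BH} calls $y_\eps$ the
solution and takes any $x_\eps\in\cS_\eps(y_\eps)$. The conventions agree
because $f(y,\cdot)$ is constant on $\cS_\eps(y)$ for $\eps>0$. Indeed,
$t\mapsto t^2$ is increasing and strictly convex on $[0,\infty)$, so
$h_\eps(y,\cdot)$ would be strictly smaller at the midpoint of two minimizers
with different values of $f$.
\end{rem}

\section{Asymptotic results}

\subsection{Convergence of the solutions of $(\cP_\eps)$}

The pessimistic problem is
\[
(\wcP)\quad\left\{\begin{array}{l}
\max f(y,x)\\ y\in K,\ x\in\wcS(y),
\end{array}\right.
\qquad\text{where}\quad \wcS(y)=\argmin\{f^2(y,z)\mid z\in\cS(y)\}.
\]
Since $f\ge0$, a pair $(y,x)\in K\times C$ solves $(\wcP)$ if and only if
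\begin{equation}\label{sol}
x\in\cS(y)\quad\text{and}\quad f(y,x)=v(y)=\sup_K v.
\end{equation}

The strong slope of $h(y,\cdot):C\to\R$ at $x\in C$ is
\[
|\nabla_x h(y,x)|_C=\limsup_{z\to x,\ z\in C\setminus\{x\}}
\frac{\max\{h(y,x)-h(y,z),\,0\}}{\|x-z\|},
\]
with the value $0$ if $C=\{x\}$. For each $\eps>0$ let $(y_\eps,x_\eps)$ solve
$(\cP_\eps)$. Following \cite{BH}, consider levels and sublevel sets
\begin{equation}\label{level}
\alpha_\eps=h(y_\eps,x_\eps)+o(\eps),\qquad
\Lambda_\eps=\{x\in C\mid h(y_\eps,x)\le\alpha_\eps\}.
\end{equation}
As in \cite{BH}, where points are projected onto them, the sets $\Lambda_\eps$
are understood to be nonempty. This is automatic if the term $o(\eps)$ is
nonnegative. The hypothesis is that there are $\sigma_0,\eps_0>0$ such that
\begin{equation}\label{hyp}
|\nabla_x h(y_\eps,x)|_C\ge\sigma_0
\quad\text{whenever }\ 0<\eps\le\eps_0,\ x\in C,\ h(y_\eps,x)=\alpha_\eps.
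\end{equation}

\begin{theo}[Bergounioux and Haddou]\label{main}
Under \eqref{hyp}, the family $(y_\eps,x_\eps)$ has cluster points as
$\eps\to0$, and each of them solves $(\wcP)$.
\end{theo}

The hypothesis enters only through the following lemma.

\begin{lemma}\label{key}
Assume \eqref{hyp}, and let $0<\lambda<\sigma_0/L$. For every
$\eps\in(0,\eps_0]$, the set $\Lambda_\eps$ contains a point of
$\cS_\lambda(y_\eps)$.
\end{lemma}

\begin{proof}
Let $u$ minimize $h_\lambda(y_\eps,\cdot)$ on the compact set $\Lambda_\eps$.
Any $z\in C$ with $h(y_\eps,z)\le h(y_\eps,u)$ also lies in $\Lambda_\eps$, and
so satisfies
\[
h(y_\eps,u)-h(y_\eps,z)\le\lambda\bigl(f^2(y_\eps,z)-f^2(y_\eps,u)\bigr)
\le\lambda L\,\|z-u\|.
\]
Hence $|\nabla_x h(y_\eps,u)|_C\le\lambda L<\sigma_0$, and \eqref{hyp} forces
$h(y_\eps,u)<\alpha_\eps$. Thus $\Lambda_\eps$ is a neighbourhood of $u$ in
$C$, and $u$ is a local minimizer of $h_\lambda(y_\eps,\cdot)$ on $C$. By
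convexity it is a global one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Cluster points exist because $K\times C$ is compact. Let $(\bar y,\bar x)$ be
one of them. Fix $\lambda\in(0,\sigma_0/L)$ and choose
$u_\eps\in\Lambda_\eps\cap\cS_\lambda(y_\eps)$ by Lemma~\ref{key}. Take a
sequence $\eps\to0$ along which $(y_\eps,x_\eps,u_\eps)$ converges to a point
$(\bar y,\bar x,\bar u)$.

Let $y\in K$ and choose $z_\eps\in\cS_\eps(y)$. The optimality of
$(y_\eps,x_\eps)$, followed by \eqref{comp} and $u_\eps\in\Lambda_\eps$, gives
\[
f^2(y,z_\eps)\le f^2(y_\eps,x_\eps)\le
f^2(y_\eps,u_\eps)+\frac{\alpha_\eps-h(y_\eps,x_\eps)}{\eps}.
\]
The fraction tends to $0$ by \eqref{level}. Along a subsequence $z_\eps$ has a
limit $\bar z$, and Lemma~\ref{basic}(a) gives $\bar z\in\cS(y)$,
$\bar x\in\cS(\bar y)$ and $\bar u\in\cS_\lambda(\bar y)$. Therefore
\begin{equation}\label{chain}
v(y)\le f(y,\bar z)\le f(\bar y,\bar x)\le f(\bar y,\bar u)\le v(\bar y),
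\end{equation}
where the first inequality is the definition of $v$ and the last is
Lemma~\ref{basic}(b) for the parameter $\lambda$. As $y$ is arbitrary,
$\bar y$ maximizes $v$. The choice $y=\bar y$ gives
$f(\bar y,\bar x)=v(\bar y)$, so $(\bar y,\bar x)$ satisfies \eqref{sol}.
\end{proof}

\subsection{Comparison of the slopes in $C$ and in $\R^m$}

The slope of $h(y,\cdot)$ in $\R^m$ is the norm of its gradient. Only points of
lower value contribute to a slope, so the two versions of \eqref{hyp} coincide
when $C$ contains $\{x\in\R^m\mid h(y_\eps,x)\le\alpha_\eps\}$. In general,
however, the directions of steep descent may leave $C$. A lower bound on the
gradient then does not even ensure that $(\wcP)$ has a solution.

\begin{example}\label{ex}
Let $K=[0,1]$, $C=[0,1]^2$, and
\[
h(y,x)=x_1+y\,x_2,\qquad f(y,x)=3-y-x_2.
\]
Both functions are affine in $x$, and $f\ge1$ on $K\times C$. We have
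$\|\nabla_xh\|\ge1$ everywhere, so the version of \eqref{hyp} with the slope in
$\R^m$ holds for any choice of levels. For $y>0$ we have $\cS(y)=\{(0,0)\}$ and
$v(y)=3-y$. On the other hand $\cS(0)=\{0\}\times[0,1]$ and $v(0)=2$. Thus
$\sup_Kv=3$ is not attained, and $(\wcP)$ has no solution.

The same data show that $\Lambda_\eps$ must be nonempty. For $\eps\le1/6$ both
partial derivatives of $h_\eps(6\eps,\cdot)$ are nonnegative on $C$. Hence
$(0,0)\in\cS_\eps(6\eps)$ and $f(y_\eps,x_\eps)\ge3-6\eps$, that is,
$y_\eps+x_{\eps,2}\le6\eps$. Since $x_{\eps,1}=0$, we get
$h(y_\eps,x_\eps)=O(\eps^2)$. The levels $\alpha_\eps=-\eps^2$ therefore have
the form \eqref{level}. For them $\Lambda_\eps$ is empty and \eqref{hyp} holds
vacuously.
\end{example}

\begin{rem}
The proof in \cite{BH} uses the slope only to obtain the error bound
\[
\sigma_0\,d(x,\Lambda_\eps)\le h(y_\eps,x)-\alpha_\eps
\qquad(x\in C\setminus\Lambda_\eps).
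\]
Our results also hold if this bound is assumed in place of \eqref{hyp}. By the
usual exact penalty argument, replacing $x\in C\setminus\Lambda_\eps$ by its
nearest point in $\Lambda_\eps$ lowers $h_\lambda(y_\eps,\cdot)$ by at least
$(\sigma_0-\lambda L)\,d(x,\Lambda_\eps)>0$. So
$\cS_\lambda(y_\eps)\subset\Lambda_\eps$, which gives the conclusion of
Lemma~\ref{key}. Taking the slope in $C$ thus loses no case in which the
original argument is valid.
\end{rem}

\section{Error estimates}

Let $(y^*,x^*)$ be a solution of $(\wcP)$ given by Theorem~\ref{main}.
Section~4 of \cite{BH} studies the gap $f(y^*,x^*)-f(y_\eps,x_\eps)$ under
additional growth conditions. It states the rate $o(\eps^k)$ for every $k$ under
a first-order condition, and $o(\eps^{1-\tau})$ for every $\tau>0$ under a
second-order one. The chain \eqref{chain} shows that \eqref{hyp} alone makes
this gap vanish.

\begin{theo}\label{exact}
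Assume \eqref{hyp}, and let $0<\lambda<\sigma_0/L$. Then every solution of
$(\cP_\lambda)$ solves $(\wcP)$. In particular,
$f(y_\eps,x_\eps)=f(y^*,x^*)$ for $0<\eps<\sigma_0/L$.
\end{theo}

\begin{proof}
Run the proof of Theorem~\ref{main} with this $\lambda$. The pair
$(\bar y,\bar u)$ is feasible for $(\cP_\lambda)$, and
$f(\bar y,\bar u)=\max_Kv$ by \eqref{chain}. If $(y,x)$ solves
$(\cP_\lambda)$, then Lemma~\ref{basic}(b) gives
\[
\max_Kv=f(\bar y,\bar u)\le f(y,x)\le v(y),
\]
so equality holds throughout. Take $z\in\wcS(y)$. Since $f(y,z)=v(y)=f(y,x)$,
the inequality $h_\lambda(y,x)\le h_\lambda(y,z)$ reduces to
$h(y,x)\le h(y,z)$. Hence $x\in\cS(y)$, and \eqref{sol} holds.
\end{proof}

\begin{rem}
The threshold $\sigma_0/L$ cannot be raised. Let $K=C=[0,1]$, $h(y,x)=x$ and
$f(y,x)=2-x$, so that \eqref{lip} holds with $L=4$. Here $\cS(y)=\{0\}$, and
the unique minimizer of $x+\lambda(2-x)^2$ on $C$ is $0$ exactly when
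$\lambda\le1/4$. Condition \eqref{hyp} holds with $\alpha_\eps=\eps^2$ and
$\sigma_0=1$, and the conclusion of Theorem~\ref{exact} fails for every
$\lambda>1/4=\sigma_0/L$.
\end{rem}

\section{Conclusion}

The convergence theorem of Bergounioux and Haddou follows from one auxiliary
minimization with a fixed penalty parameter, without any theory of error
bounds. The argument also shows how strong their hypothesis is. When it holds,
solving $(\cP_\lambda)$ for a single $\lambda\in(0,\sigma_0/L)$ already gives a
pessimistic solution.

\end{document}
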